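# Minimax Rates for Conditional Quadrature with Independent Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a parametric expectation $I(\theta)=\mathbb E_{X\sim\mathbb P_\theta}[f(X,\theta)]$ can be recovered in $L^2$ from $T$ random parameters and $N$ random evaluations of $f$ at each. Let $a$ and $b$ be the smoothness per dimension of $f$ in $x$ and in $\theta$. Conditional Bayesian quadrature was introduced with the rate $N^{-a+\varepsilon}+T^{-1/4}$, and a later variant attains $N^{-a}+T^{-b}$ up to logarithms. We prove that the minimax rate for the same data is

$$T^{-b}+(NT)^{-\frac{b(2a+1)}{2b+1}}.$$

Our upper and lower bounds agree up to constants, except for a logarithmic factor when $a=b$ or when both variables are scalar. In particular, one evaluation per parameter is enough. The results extend to rough integrands and to integrands without mixed derivatives.

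## 1 Introduction

This paper concerns the approximation of a *conditional expectation*

$$I(\theta)=\int_{\mathcal X}f(x,\theta)\,\mathbb P_\theta(\mathrm dx),\qquad \theta\in\Theta,$$

where $\mathcal X\subset\mathbb R^d$, $\Theta\subset\mathbb R^p$, the distributions $\mathbb P_\theta$ are known, and $f$ is expensive to evaluate. Such functions are needed in option pricing, sensitivity analysis and value-of-information calculations. The usual simulation scheme draws $T$ parameters and then $N$ points for each, at a cost of $NT$ evaluations.

Suppose that $f$ has $s_{\mathcal X}$ derivatives in $x$ and $s_\Theta$ derivatives in $\theta$, and write

$$a=s_{\mathcal X}/d,\qquad b=s_\Theta/p,\qquad n=NT.$$

Chen et al. (2024, Theorem 1) showed that *conditional Bayesian quadrature* (CBQ) has $L^2(\Theta)$ error $\mathcal O(N^{-a+\varepsilon}+T^{-1/4})$. The best later guarantee that we know of is $N^{-a}+T^{-b}$ up to logarithms, for the *conditional kernel quadrature* (CKQ) of Chen et al. (2025); see also Chen (2026).

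These results have two limitations. Firstly, both bounds contain a term that depends on $N$ alone. Each inner integral must then be computed to the final accuracy, so the costs of the two stages multiply. Secondly, neither comes with a lower bound for the two-stage problem.

We address the first point with *pooled conditional quadrature* (PCQ), which learns one control variate from the samples at many parameters. It uses the same samples, kernels and kernel mean embeddings as CBQ. For $a\ne b$, its error is of order $T^{-b}+n^{-b(2a+1)/(2b+1)}$. We address the second point by proving that no estimator can improve these exponents. Although $f$ is observed exactly, its oscillations in $x$ below the resolution of the sample act as observation noise.

Section 2 reviews earlier work, Section 3 defines PCQ, and Section 4 states and discusses the bounds. Appendix A proves them in a more general form.

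## 2 Background

The data are the parameters $\theta_{1:T}$, the points $x^t_{1:N}$ and the values $f(x^t_i,\theta_t)$. We write $\Omega=\mathcal X\times\Theta$ and $z^t_i=(x^t_i,\theta_t)$, and call the $N$ observations with index $t$ a *batch*.

### 2.1 Existing Methods for Computing Conditional Expectations

**Regression-based methods.** Least-squares Monte Carlo (Longstaff and Schwartz, 2001) and its kernel versions regress the batch averages on $\theta_t$. The averages are unbiased, but their variance is of order $1/N$ however smooth $f$ is.

**Control variates.** For a single integral, one can integrate an approximation of $f$ exactly and apply Monte Carlo to the remainder. This attains the optimal randomised rate $N^{-a-1/2}$, which goes back to Bakhvalov (1959); see Oates et al. (2017), Krieg et al. (2022) and Blanchet et al. (2023). Sun et al. (2023) share control variates between finitely many integrals. Regressing bias-corrected responses on a covariate is also familiar from causal inference (Kennedy et al., 2017). PCQ combines these ideas.

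**Other related work.** One may approximate $f$ on all of $\Omega$ and integrate the result, as in multi-output Bayesian quadrature (Xi et al., 2018). For $N=1$, optimal $L^2$ approximation (Krieg, 2019) leads to the exponent $\min(a,b)$ in $n$. This agrees with our exponent when $a\ge b$ and is strictly smaller when $a<b$.

The complexity of parametric integration with freely chosen points is studied by Heinrich and Sindambiwe (1999), Daun and Heinrich (2014) and Heinrich (2024). Their multilevel algorithms evaluate $f$ on structured point sets, which independent sampling does not provide.

### 2.2 Conditional Bayesian Quadrature

Let $k_{\mathcal X}$ and $k_\Theta$ be kernels on $\mathcal X$ and $\Theta$, and let $\mu_\theta(x)=\int k_{\mathcal X}(x,x')\,\mathbb P_\theta(\mathrm dx')$ be the kernel mean embedding. With zero prior mean and no nugget, the first stage of CBQ computes

$$\hat I_{\rm BQ}(\theta_t)=\mu_{\theta_t}(x^t_{1:N})^\top k_{\mathcal X}(x^t_{1:N},x^t_{1:N})^{-1}f(x^t_{1:N},\theta_t).$$

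The second stage fits a heteroscedastic Gaussian process with kernel $k_\Theta$ to these values. CKQ uses kernel ridge regression there instead.

The first-stage errors need not cancel across batches. For example, if $f(\cdot,\theta)=\mu_\theta$, then $I(\theta_t)-\hat I_{\rm BQ}(\theta_t)$ equals the posterior variance, so all the errors have the same sign.

## 3 Methodology

Let $T\ge2$ and $M=\lfloor T/2\rfloor$. PCQ has two stages.

- **Stage 1:** Fit a function $\hat f$ on $\Omega$ to the first $M$ batches, using the product kernel $k_{\mathcal X}k_\Theta$. For $M<t\le2M$, compute
$$Y_t=\int_{\mathcal X}\hat f(x,\theta_t)\,\mathbb P_{\theta_t}(\mathrm dx)+\frac1N\sum_{i=1}^N(f-\hat f)(x_i^t,\theta_t).\tag{1}$$
- **Stage 2:** Fit a function $\hat I_{\rm PCQ}$ on $\Theta$ to the $M$ pairs $(\theta_t,Y_t)$, using the kernel $k_\Theta$ and treating each pair as a batch of size one.

Each $Y_t$ is unbiased for $I(\theta_t)$, and its variance decreases with $T$ as well as with $N$.

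**The regression routine.** Both fits use the following single pass through the data. Its inputs are a domain $D$, a kernel $k$ with reproducing kernel Hilbert space (RKHS) $\mathcal H$, a regulariser $\lambda>0$, and $M$ batches $(z_i^t,y_i^t)_{i\le N}$.

Choose grid points $\bar z=\bar z_{1:S}$ in $D$ and weights $\varpi_j>0$ such that $\|g\|_\varpi^2:=\sum_j\varpi_jg(\bar z_j)^2$ satisfies

$$\big|\|g\|_\varpi^2-\|g\|_{L^2(D)}^2\big|\le\tfrac\lambda2\|g\|_{\mathcal H}^2\qquad\text{for all }g\in\mathcal H.\tag{2}$$

Any sufficiently fine Riemann sum will do (Appendix B), and $f$ is never evaluated on this grid. Given constants $\nu,G\ge1$, set $\lambda_t=\lambda(M/t)^\nu$, $\eta_t=\nu G^2/t$ and

$$k_t(z,z')=\lambda_t^{-1}\Big[k(z,z')-k(z,\bar z)\big(k(\bar z,\bar z)+\lambda_t\operatorname{diag}(\varpi)^{-1}\big)^{-1}k(\bar z,z')\Big].\tag{3}$$

This is a rescaled Gaussian process posterior covariance. Starting from $u_0=0$, compute

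$$u_t=u_{t-1}+\frac{\eta_t}N\sum_{i=1}^N\big(y_i^t-u_{t-1}(z_i^t)\big)\,k_t(z_i^t,\cdot),\tag{4}$$

and return $u_M$. The recursion is a stochastic gradient method whose resolution grows with $t$, in the spirit of Zhang and Simon (2022). Refining the resolution gradually is also how Krieg (2019) avoids logarithmic factors.

**High confidence.** Given $\delta\in(0,1)$, let $J=\lceil8\log(1/\delta)\rceil$ and run PCQ on $J$ disjoint groups of $\lfloor T/J\rfloor$ batches. Around each estimate, take the smallest closed $L^2(\Theta)$ ball that contains more than half of the estimates. Let $\hat I^\delta_{\rm PCQ}$ be an estimate whose ball is smallest. This selection rule is due to Nemirovsky and Yudin (1983); see also Hsu and Sabato (2016).

## 4 Theoretical Results

We write $H^s$ for the $L^2$ Sobolev space of real order $s$, defined on a domain by restriction. A kernel has smoothness $s$ if its RKHS is norm-equivalent to $H^s$, as is the case for Matérn kernels. Let $\mathcal F=H^{s_{\mathcal X}}(\mathcal X)\otimes H^{s_\Theta}(\Theta)$.

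Put $\ell(u)=\log(e+u)$ if $a=b$ and $\ell(u)=1$ otherwise. The rates of the two stages are

$$\mathcal S=\max\Big\{T^{-b},\Big(\frac{\ell(n)}n\Big)^a\Big\},\qquad \mathcal R(N,T)=\max\Big\{T^{-b},\Big(\frac{\ell(n)^{2a}}{n^{2a+1}}\Big)^{\frac b{2b+1}}\Big\}.$$

**Theorem 1.** *Let $f\in\mathcal F$ with $s_{\mathcal X}>d/2$ and $s_\Theta>p/2$. Assume the following.*

- **A1** *$\mathcal X$ and $\Theta$ are bounded Lipschitz domains.*
- **A2** *The $\theta_t$ are i.i.d. from $\mathbb Q$. Given these, the $x_i^t$ are independent with $x^t_i\sim\mathbb P_{\theta_t}$.*
- **A3** *$\mathbb Q$ and $\mathbb P_\theta$ have densities $q$ and $p_\theta$ with values in $[G^{-1},G]$. For every $x$, multiplication by $\theta\mapsto p_\theta(x)$ has norm at most $G$ on $H^{s_\Theta}(\Theta)$.*
- **A4** *$k_{\mathcal X}$ has smoothness $s_{\mathcal X}$ and $k_\Theta$ has smoothness $s_\Theta$.*
- **A5** *$\nu=2b$, and the regularisers of the two stages are $(C_0\mathcal S)^2$ and $(C_0\mathcal R(N,T))^2$ for a sufficiently large constant $C_0$.*

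*Then, for all $N\ge1$ and $T\ge2$,*

$$\Big(\mathbb E\|\hat I_{\rm PCQ}-I\|^2_{L^2(\Theta)}\Big)^{1/2}\le C\|f\|_{\mathcal F}\,\mathcal R(N,T).$$

*If $T\ge2J$, then with probability at least $1-\delta$,*

$$\|\hat I^\delta_{\rm PCQ}-I\|_{L^2(\Theta)}\le6C\|f\|_{\mathcal F}\,\mathcal R(N,\lfloor T/J\rfloor).$$

*The constants $C_0$ and $C$ do not depend on $f,N,T,\delta$.*

In the next result, an estimator is any measurable, possibly randomised, function of the data. It may use full knowledge of $\mathbb Q$ and of every $\mathbb P_\theta$.

**Theorem 2.** *Assume A1–A3. Let $\bar n=n$ if $d+p\ge3$, and $\bar n=n\log^2(e+n)$ if $d=p=1$. There is $c>0$ such that, for all $N,T\ge1$ and every estimator $\hat I$, some $f$ with $\|f\|_{\mathcal F}\le1$ satisfies*

$$\Pr\Big(\|\hat I-I\|_{L^2(\Theta)}\ge c\max\big\{T^{-b},\ \bar n^{-\frac{b(2a+1)}{2b+1}}\big\}\Big)\ge\frac18.$$

For Theorem 1, we show that $\hat f$ has $L^2$ error $\mathcal O(\mathcal S)$, even though the points of a batch share their parameter. Stage 2 is then a regression with noise variance $\mathcal O(\mathcal S^2/N)$. For Theorem 2, we hide a function of $\theta$ behind a smooth Gaussian field. The main difficulty is that nearby sample points could be used to cancel this field.

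**Assumptions.** A1 includes the open, bounded, convex domains of Chen et al. (2024), and A2 is their sampling scheme. The multiplier condition in A3 is used only to ensure $I\in H^{s_\Theta}(\Theta)$. For integer $s_\Theta$, it follows by the product rule from their bound on the $\theta$-derivatives of $p_\theta$. For any $s_\Theta>p/2$, it holds if the functions $\theta\mapsto p_\theta(x)$ are uniformly bounded in the algebra $H^{s_\Theta}(\Theta)$.

For integer $s_\Theta$, the condition $f\in\mathcal F$ is weaker than

$$\|f\|_\sharp:=\sup_{\theta\in\Theta}\max_{|\alpha|\le s_\Theta}\|D^\alpha_\theta f(\cdot,\theta)\|_{H^{s_{\mathcal X}}(\mathcal X)}<\infty.\tag{5}$$

Condition (5) is Assumption (2) of Chen et al. (2025). It is also what Chen et al. (2024) use in their Stage 1 proof, although the indices printed in their theorem differ. Theorem 2 remains true with $\|f\|_\sharp\le1$, so the rate cannot be improved under (5) either. Appendix A.1 removes both the need for mixed derivatives and the restrictions $s_{\mathcal X}>d/2$ and $s_\Theta>p/2$.

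**Implications.** If $d+p\ge3$ and $a\ne b$, the two theorems give the minimax error up to constants for every $N\ge1$ and $T\ge2$. They also do so whenever $T^{-b}$ is the larger term of $\mathcal R$. In the remaining cases they differ by a power of $\log n$.

We show in Appendix A.6 that

$$\mathcal R(N,T)\le C\big(N^{-a-1/2}+T^{-b}\big).\tag{6}$$

Even this weakened form improves on the bounds for CBQ and CKQ. The full bound also tends to zero when $N$ is fixed. The table gives the number of evaluations that each bound requires for error $\Delta$, omitting logarithms and arbitrarily small losses in the exponent.

| Method | Evaluations | Example: $a=1$, $b=2$ |
|---|---|---|
| CBQ (Chen et al., 2024) | $\Delta^{-1/a-4}$ | $\Delta^{-5}$ |
| CKQ (Chen et al., 2025) | $\Delta^{-1/a-1/b}$ | $\Delta^{-3/2}$ |
| PCQ, and the lower bound | $\Delta^{-\frac1b\max\{1,\frac{2b+1}{2a+1}\}}$ | $\Delta^{-5/6}$ |

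For a fixed budget $n$, the choice $N=1$ always minimises $\mathcal R$. When $a<b$, so does every $N\le T^{2(b-a)/(2a+1)}$, which is useful when changing the parameter is itself costly.

## 5 Conclusions

We have found the minimax exponents for conditional expectations under independent nested sampling, together with a kernel estimator that attains them. Logarithmic gaps remain when $a=b$ and when $d=p=1$. PCQ is tuned with knowledge of the smoothness and of the density bound $G$, and we have analysed it only as a point estimator. Adaptive tuning and calibrated posterior uncertainty are natural next questions.

# Supplementary Material

## A Theoretical Results

Appendix A.1 states a general theorem, and A.2 analyses the regression routine. Appendices A.3 and A.4 bound the two stages, A.5 proves the lower bound, and A.6 combines the results. Constants $c,C$ may change from line to line and never depend on $f,N,T,\delta$.

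### A.1 Main Result

Let $s_{\mathcal X},s_\Theta>0$ be arbitrary, and let $r\in[0,s_\Theta]$ be the number of $\theta$-derivatives that may be combined with $x$-derivatives. With $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$, define

$$w(\xi,\zeta)=\max\{\langle\zeta\rangle^{s_\Theta},\ \langle\xi\rangle^{s_{\mathcal X}}\langle\zeta\rangle^r\},\qquad(\xi,\zeta)\in\mathbb R^d\times\mathbb R^p.$$

Writing $\widetilde F$ for the unitary Fourier transform of $F$, let $\mathcal F^\kappa$ be the Hilbert space with norm

$$\|f\|_{\mathcal F^\kappa}=\inf\{\|w^\kappa\widetilde F\|_{L^2(\mathbb R^{d+p})}:F|_\Omega=f\},$$

and put $\mathcal F=\mathcal F^1$. For $r=s_\Theta$ this is the space of Section 4. For $r=0$ it is the anisotropic Sobolev space, with no additional mixed smoothness. Daun and Heinrich (2014) consider similar classes of continuously differentiable functions.

Elements of $\mathcal F$ need not be continuous. Each $z_i^t$ has a density, so the choice of representative affects the data only on a null event.

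Set $b_0=r/p$ and define $\gamma$ by

$$\frac1\gamma=\frac1a+\frac1b\Big(1-\frac{b_0}a\Big)_+,\qquad\text{so that}\quad\frac{ab}{a+b}\le\gamma\le\min(a,b).$$

From now on $\ell(u)=\log(e+u)$ if $b_0=a$ and $\ell(u)=1$ otherwise, and

$$\mathcal S=\max\Big\{T^{-b},\Big(\frac{\ell(n)}n\Big)^\gamma\Big\},\qquad\mathcal R=\mathcal R(N,T)=\max\Big\{T^{-b},\Big(\frac{\ell(n)^{2\gamma}}{n^{2\gamma+1}}\Big)^{\frac b{2b+1}}\Big\}.$$

Fix $\kappa\ge1$ with $2\kappa\gamma>1$. We replace A4 and A5 by the following.

- **B4** The Stage 1 kernel has an RKHS norm-equivalent to $\mathcal F^\kappa$, and $k_\Theta$ has smoothness $\kappa s_\Theta$.
- **B5** $\nu=2\kappa b$, and the regularisers are $(C_0\mathcal S)^{2\kappa}$ and $(C_0\mathcal R)^{2\kappa}$ for a sufficiently large constant $C_0\ge1$.

The stationary kernel with spectral density $w^{-2\kappa}$ is an admissible Stage 1 kernel. For $r=s_\Theta$ it is a product of Matérn kernels.

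**Theorem 3 (Generalised Theorems 1 and 2).** *Assume A1–A3.*

*(a) Under B4 and B5, both conclusions of Theorem 1 hold with the present $\mathcal F$ and $\mathcal R$.*

*(b) With $\bar n$ as in Theorem 2, for all $N,T\ge1$ and every estimator $\hat I$, some $f$ with $\|f\|_{\mathcal F}\le1$ satisfies*

$$\Pr\Big(\|\hat I-I\|_{L^2(\Theta)}\ge c\max\big\{T^{-b},\ \bar n^{-\frac{b(2\gamma+1)}{2b+1}}\big\}\Big)\ge\frac18.$$

*If $r=s_\Theta$ is an integer, this also holds with $\|f\|_\sharp\le1$.*

The two bounds match up to constants when $d+p\ge3$ and $b_0\ne a$, and up to logarithms otherwise.

### A.2 Auxiliary Results

In the setting of the regression routine, equip $\mathcal H$ with the norm $\|g\|_t^2=\|g\|_\varpi^2+\lambda_t\|g\|_{\mathcal H}^2$. Since $\lambda_t\ge\lambda$, (2) gives

$$\|g\|_t^2\ge\|g\|_{L^2(D)}^2+\tfrac{\lambda_t}2\|g\|_{\mathcal H}^2.\tag{7}$$

The reproducing kernel for this norm is $k_t$. Indeed, let $\mathbf v=(k(\bar z,\bar z)+\lambda_t\operatorname{diag}(\varpi)^{-1})^{-1}k(\bar z,z)$. Then (3) gives $k_t(z,\bar z_j)=\mathbf v_j/\varpi_j$, and so

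$$\langle g,k_t(z,\cdot)\rangle_t=\mathbf v^\top g(\bar z)+g(z)-\mathbf v^\top g(\bar z)=g(z).$$

The first lemma adapts the potential argument for online least squares (Cesa-Bianchi et al., 1996) to these changing norms.

**Lemma 1.** *Let $k$ be bounded and the batches i.i.d. Suppose each $z_i^t$ has law $\pi$, with density in $[G^{-2},G^2]$, and write $\|\cdot\|_\pi$ for the $L^2(\pi)$ norm. Let $y_i^t=h(z_i^t)+\epsilon_i^t$ with $h\in L^2(D)$ and $\mathbb E[\epsilon_i^t\mid z^t_{1:N}]=0$. Suppose there are $v\ge0$ and $0\le B\le M/(\nu G^2)$ such that, for all $t\le M$ and $e\in L^2(D)$,*

$$\mathbb E\Big\|\frac1N\sum_i\big(e(z_i^t)+\epsilon_i^t\big)k_t(z_i^t,\cdot)\Big\|_t^2\le\frac tMB\,\big(\|e\|_\pi^2+v\big).\tag{8}$$

*Then, for every $g\in\mathcal H$ and a constant $C$ depending only on $\nu$ and $G$,*

$$\mathbb E\|u_M-h\|_{L^2}^2\le C\big(\|h-g\|_{L^2}^2+\lambda\|g\|_{\mathcal H}^2+vB/M\big).$$

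*Proof.* Put $e_t=g-u_t$, $\rho=h-g$ and $\beta=\nu G^2B/M\le1$. The residual in (4) is $(e_{t-1}+\rho)(z_i^t)+\epsilon_i^t$. Let $\mathbb E_{t-1}$ denote expectation given the earlier batches. The reproducing property, (8) and the identity $\eta_ttB/M=\beta$ give

$$\begin{aligned}\mathbb E_{t-1}\|e_t\|_t^2&\le\|e_{t-1}\|_t^2-2\eta_t\langle e_{t-1},e_{t-1}+\rho\rangle_\pi+\eta_t\beta\big(\|e_{t-1}+\rho\|_\pi^2+v\big)\\&\le\|e_{t-1}\|_t^2-\eta_t\|e_{t-1}\|_\pi^2+\eta_t\big(\|\rho\|_\pi^2+\beta v\big).\end{aligned}$$

By the density bound and (2),

$$\eta_t\|e_{t-1}\|_\pi^2\ge\frac\nu t\|e_{t-1}\|_\varpi^2-\frac{\nu\lambda}{2t}\|e_{t-1}\|_{\mathcal H}^2.$$

Define $\Phi_t=\|e_t\|_{\mathcal H}^2+\lambda_t^{-1}\|e_t\|_\varpi^2$, with $\lambda_0^{-1}=0$. Since $\nu\ge1$, we have $\lambda/(t\lambda_t)\le1/M$, and Bernoulli's inequality gives $(1-\nu/t)\lambda_t^{-1}\le\lambda_{t-1}^{-1}$. Dividing the recursion by $\lambda_t$ therefore yields

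$$\mathbb E_{t-1}\Phi_t\le\Big(1+\frac\nu{2M}\Big)\Phi_{t-1}+\frac{\nu G^2}{M\lambda}\big(\|\rho\|_\pi^2+\beta v\big).$$

Iterating from $\Phi_0=\|g\|^2_{\mathcal H}$, we obtain

$$\lambda\,\mathbb E\Phi_M\le\exp(\nu/2)\Big(\lambda\|g\|_{\mathcal H}^2+\nu G^2\big(\|\rho\|_\pi^2+\beta v\big)\Big).$$

Finally, $\|e_M\|_{L^2}^2\le\lambda\Phi_M$ by (7), and $h-u_M=\rho+e_M$. ∎

The second lemma collects the properties of the function spaces that we need.

**Lemma 2.** *Let $R>0$. For $g\in\mathcal F^\kappa$, put $Q_R(g)=\|g\|_{L^2(\Omega)}^2+R^{-2\kappa}\|g\|_{\mathcal F^\kappa}^2$. Then:*

1. $\sup_{z\in\Omega}g(z)^2\le CR^{1/\gamma}\ell(R)\,Q_R(g)$.
2. $\sup_{\theta\in\Theta}\|g(\cdot,\theta)\|_{L^2(\mathcal X)}^2\le CR^{1/b}Q_R(g)$.
3. *For $u\in H^{\kappa s_\Theta}(\Theta)$, we have $\sup_\theta u(\theta)^2\le CR^{1/b}\big(\|u\|_{L^2}^2+R^{-2\kappa}\|u\|_{H^{\kappa s_\Theta}}^2\big)$.*
4. *For $f\in\mathcal F$, some $g\in\mathcal F^\kappa$ satisfies $\|f-g\|_{L^2}^2+R^{-2\kappa}\|g\|_{\mathcal F^\kappa}^2\le R^{-2}\|f\|_{\mathcal F}^2$. The same holds with $H^{s_\Theta}(\Theta)$ and $H^{\kappa s_\Theta}(\Theta)$ in place of $\mathcal F$ and $\mathcal F^\kappa$.*

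*Proof.* A bounded Lipschitz domain has a linear extension operator that is bounded on $H^j$ for all integers $j\ge0$ simultaneously (Stein, 1970, Chapter VI, Theorem 5). By interpolation, it is bounded for all real orders $s\ge0$. The tensor product of the operators for $\mathcal X$ and $\Theta$ is thus bounded on every $H^s\otimes H^{s'}$ with $s,s'\ge0$. As $w^{2\kappa}$ is comparable to a sum of two product weights, the resulting extension $F$ of $g$ satisfies

$$\int\big(1+(w/R)^{2\kappa}\big)|\widetilde F|^2\le CQ_R(g).\tag{9}$$

The set $\{w\le y\}$ is empty for $y<1$. For $y\ge1$, its volume is at most

$$Cy^{1/a}\int_{\langle\zeta\rangle\le y^{1/s_\Theta}}\langle\zeta\rangle^{-pb_0/a}\,\mathrm d\zeta\le Cy^{1/\gamma}\ell(y).$$

Split the frequency space at the levels $w=2^jR$. Since $\ell(2^jR)\le(1+j)\ell(R)$ and $2\kappa>1/\gamma$,

$$\int\frac{\mathrm d\xi\,\mathrm d\zeta}{1+(w/R)^{2\kappa}}\le C\sum_{j\ge0}2^{-2\kappa j}(2^jR)^{1/\gamma}\ell(2^jR)\le CR^{1/\gamma}\ell(R).\tag{10}$$

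Fourier inversion, the Cauchy–Schwarz inequality, (9) and (10) prove part 1.

Because $w\ge|\zeta|^{s_\Theta}$ and $2\kappa s_\Theta>p$, we have for every $\xi$

$$\int\frac{\mathrm d\zeta}{1+(w/R)^{2\kappa}}\le\int\frac{\mathrm d\zeta}{1+(|\zeta|^{s_\Theta}/R)^{2\kappa}}=CR^{1/b}.$$

Plancherel's theorem in $x$ gives $\|F(\cdot,\theta)\|_{L^2}^2\le C\int\big(\int|\widetilde F|\,\mathrm d\zeta\big)^2\mathrm d\xi$. Cauchy–Schwarz in $\zeta$ and (9) now prove part 2. Part 3 is the same argument without the variable $x$.

For part 4, take an extension $F$ of $f$ of least norm. Let $g$ be the restriction to $\Omega$ of the function with Fourier transform $\widetilde F\,\mathbf 1\{w\le R\}$. The claim follows from

$$\mathbf 1\{w>R\}+(w/R)^{2\kappa}\mathbf 1\{w\le R\}\le(w/R)^2.$$

On $\Theta$, use the weight $\langle\zeta\rangle^{s_\Theta}$ instead. ∎

In both stages we write $R=\lambda^{-1/(2\kappa)}$ and $R_t=\lambda_t^{-1/(2\kappa)}=R\,(t/M)^b$. Since $\gamma\le b$,

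$$R_t^{1/b}=\frac tMR^{1/b},\qquad R_t^{1/\gamma}\ell(R_t)\le\frac tMR^{1/\gamma}\ell(R).\tag{11}$$

### A.3 Stage 1 Bounds

**Proposition 1.** *Under the assumptions of Theorem 3(a), $\mathbb E\|\hat f-f\|_{L^2(\Omega)}^2\le C\mathcal S^2\|f\|_{\mathcal F}^2$.*

*Proof.* We apply Lemma 1 with $h=f$, $v=0$ and $\pi(\mathrm dz)=p_\theta(x)q(\theta)\,\mathrm dx\,\mathrm d\theta$. Here $R=(C_0\mathcal S)^{-1}$.

Fix $e\in L^2(\Omega)$ and put $X_i=e(z_i^t)k_t(z_i^t,\cdot)$. Given $\theta_t$, the $X_i$ are i.i.d., so

$$\mathbb E\Big[\Big\|\frac1N\sum_iX_i\Big\|_t^2\Bigm|\theta_t\Big]\le\big\|\mathbb E[X_1\mid\theta_t]\big\|_t^2+\frac1N\mathbb E\big[e(z_1^t)^2k_t(z_1^t,z_1^t)\mid\theta_t\big].$$

By (7) and B4, $Q_{R_t}(g)\le C\|g\|_t^2$. Part 1 of Lemma 2 therefore gives

$$k_t(z,z)=\sup_{\|g\|_t\le1}g(z)^2\le CR_t^{1/\gamma}\ell(R_t).$$

Part 2 and the bound $p_\theta\le G$ give

$$\big\|\mathbb E[X_1\mid\theta_t]\big\|_t^2=\sup_{\|g\|_t\le1}\Big(\int e(x,\theta_t)g(x,\theta_t)\,\mathbb P_{\theta_t}(\mathrm dx)\Big)^2\le CR_t^{1/b}\|e(\cdot,\theta_t)\|^2_{L^2(\mathbb P_{\theta_t})}.$$

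Averaging over $\theta_t$ and using (11), we obtain (8) with

$$B=C\big(R^{1/b}+R^{1/\gamma}\ell(R)/N\big).$$

Now $R\le C_0^{-1}\min\{T^b,(n/\ell(n))^\gamma\}$ and $\ell(R)\le\ell(n^\gamma)\le C\ell(n)$. Hence $B\le C(C_0^{-1/b}+C_0^{-1/\gamma})T$, with $C$ independent of $C_0$. As $T\le3M$, the condition $B\le M/(\nu G^2)$ holds for large $C_0$. Lemma 1 and part 4 of Lemma 2 complete the proof. ∎

### A.4 Stage 2 Bounds

**Proposition 2.** *Under the assumptions of Theorem 3(a),*

$$\mathbb E\big[\|\hat I_{\rm PCQ}-I\|_{L^2(\Theta)}^2\bigm|\hat f\,\big]\le C\Big(\mathcal R^2\|f\|_{\mathcal F}^2+\frac{\mathcal R^{-1/b}}n\|\hat f-f\|_{L^2(\Omega)}^2\Big).$$

*Proof.* Minkowski's inequality, A3 and the bound $w\ge\langle\zeta\rangle^{s_\Theta}$ give

$$\|I\|_{H^{s_\Theta}(\Theta)}\le G\int_{\mathcal X}\|f(x,\cdot)\|_{H^{s_\Theta}(\Theta)}\,\mathrm dx\le C\|f\|_{\mathcal F}.$$

Condition on the first $M$ batches. The pairs $(\theta_t,Y_t)$ are then i.i.d. By (1), the errors $\epsilon_t=Y_t-I(\theta_t)$ satisfy

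$$\mathbb E[\epsilon_t\mid\theta_t]=0,\qquad\mathbb E\epsilon_t^2\le v:=G^2\|\hat f-f\|_{L^2(\Omega)}^2/N.$$

Relabel the pairs by $t=1,\dots,M$, and note that now $R=(C_0\mathcal R)^{-1}$. Part 3 of Lemma 2, (7) and (11) give $k_t(\theta,\theta)\le CR^{1/b}t/M$. Thus (8) holds for batches of size one, with $\pi=\mathbb Q$ and $B=CR^{1/b}\le CC_0^{-1/b}T$. For large $C_0$, we may apply Lemma 1 with $h=I$ and with $g$ from part 4 of Lemma 2. This gives the claim, since $NM\ge n/3$. ∎

### A.5 Lower Bounds

We use integrands $f(x,\theta)=g_\omega(\theta)+h(x,\theta)$, where $g_\omega$ carries the signal and $h$ is random. The reduction to testing is Assouad's (see Tsybakov, 2009, Chapter 2). Random functions that imitate noise also appear in lower bounds for variance estimation (Wang et al., 2008).

#### A.5.1 Reduction to testing

Fix a cube of side $l_0$ in $\Theta$ and a nonzero $\varphi\in C_c^\infty((0,l_0)^p)$ with $0\le\varphi\le1$. Let $m$ be the $p$-th power of a positive integer. Divide the cube into $m$ equal subcubes with lower corners $\vartheta_j$, and put

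$$g_j(\theta)=\varphi\big(m^{1/p}(\theta-\vartheta_j)\big),\qquad g_\omega=\tau\sum_{j=1}^m\omega_jg_j,\qquad\tau=\varepsilon m^{-b},\qquad\omega\in\{-1,1\}^m.$$

The supports are disjoint, so $\|g_\omega\|_{H^s(\mathbb R^p)}\le C_s\tau m^{s/p}$ for integers $s\ge0$. By interpolation, this holds for real $s\ge0$ too. Extend $g_\omega$ from $\Omega$ using a fixed smooth cutoff in $x$. Since $w\le\langle\xi\rangle^{s_{\mathcal X}}\langle\zeta\rangle^{s_\Theta}$, we get $\|g_\omega\|_{\mathcal F}\le C\varepsilon$. We always take $\varepsilon$ small enough that $\|g_\omega\|_{\mathcal F}\le1/2$.

Let $h$ be a random function independent of the sample points, and let $I_h(\theta)=\int h(x,\theta)\,\mathbb P_\theta(\mathrm dx)$. Write $\mathbf P_\omega$ for the law of the data when $f=g_\omega+h$, and $\omega^j$ for $\omega$ with its $j$-th sign reversed. Put $c_1=\|\varphi\|_{L^2}/6$.

**Lemma 3.** *Suppose that*

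$$\text{(i) }\ \mathbb E\|h\|_{\mathcal F}^2\le\frac1{64},\qquad\text{(ii) }\ \frac1m\sum_j\max_\omega\mathrm{TV}(\mathbf P_\omega,\mathbf P_{\omega^j})\le\frac14,\qquad\text{(iii) }\ \mathbb E\|I_h\|_{L^2}^2\le\frac{c_1^2\tau^2}{16}.$$

*Then, for every estimator, some $f$ with $\|f\|_{\mathcal F}\le1$ satisfies $\Pr(\|\hat I-I\|_{L^2}\ge c_1\tau)\ge1/8$.*

*Proof.* Draw $\omega$ uniformly, independently of everything else. Let $\hat\omega_j\in\{-1,1\}$ be the sign of $\langle\hat I,g_j\rangle_{L^2}$, and let $W$ be the fraction of indices with $\hat\omega_j\ne\omega_j$.

The two error probabilities of any test sum to at least one minus the total variation distance. So (ii) gives $\mathbb EW\ge3/8$, and hence $\Pr(W\ge1/8)\ge1/4$. On this event, Bessel's inequality gives

$$\|\hat I-g_\omega\|_{L^2}^2\ge W\tau^2\|\varphi\|_{L^2}^2\ge(2c_1\tau)^2.$$

By Markov's inequality, the events $\|h\|_{\mathcal F}>1/2$ and $\|I_h\|_{L^2}>c_1\tau$ each have probability at most $1/16$. Since $I=g_\omega+I_h$, with probability at least $1/8$ we have both $\|f\|_{\mathcal F}\le1$ and $\|\hat I-I\|_{L^2}\ge c_1\tau$. Fubini's theorem yields a fixed $f$ with the stated property. ∎

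**Proposition 3.** *Theorem 3(b) holds for the unit ball of $\mathcal F$ with the threshold $cT^{-b}$.*

*Proof.* Take $h=0$, and let $m$ be the smallest $p$-th power that is at least $4Gl_0^pT$. The data under $\omega$ and $\omega^j$ coincide unless some $\theta_t$ falls in the $j$-th subcube. This has probability at most $TGl_0^p/m\le1/4$. Lemma 3 applies, and $m\le CT$. ∎

#### A.5.2 The Gaussian field

Let $\Gamma=1$ if $d+p\ge3$ and $\Gamma=\log(e+n)$ if $d=p=1$, so that $\bar n=n\Gamma^2$. Put

$$m_*=\bar n^{(2\gamma+1)/(2b+1)}.$$

It remains to obtain the threshold $cm_*^{-b}$. Proposition 3 already gives it if $m_*\ge T$, or if $n$ is below a fixed constant $n_0$. We therefore assume $m_*<T$ and $n\ge n_0$. The first condition forces $\gamma<b$. Let $m$ be the smallest $p$-th power with $m\ge m_*$, so that $m\le2^pm_*$.

Set $L=1$ if $b_0\ge a$ and $L=\bar n^{\gamma/b}$ if $b_0<a$, and let $K=\bar n/L\ge1$. The definition of $\gamma$ gives

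$$\max\{L^b,K^aL^{b_0}\}=\bar n^\gamma,\qquad\frac L{m_*}\le\bar n^{-\frac{b-\gamma}{b(2b+1)}}.\tag{12}$$

In particular, $L\le T$.

Define $\Lambda(x,\theta)=(K^{1/d}x,L^{1/p}\theta)$, which has determinant $\bar n$. Let $\mathcal C$ be the set of $\mathbf c\in\mathbb Z^{d+p}$ for which the cell $\mathbf c+(-1,1)^{d+p}$ meets $\Lambda\Omega$. Then $|\mathcal C|\le C\bar n$.

Fix $\psi\in C_c^\infty((-1,1)^{d+p})$ whose integer translates sum to one. For multi-indices $\alpha\in\mathbb N_0^{d+p}$, put $\psi_\alpha(y)=2^{-|\alpha|}y^\alpha\psi(y)$. With independent standard normal variables $Z_{\mathbf c,\alpha}$, define

$$h(z)=\sigma\sum_{\mathbf c\in\mathcal C}\sum_\alpha Z_{\mathbf c,\alpha}\,\psi_\alpha(\Lambda z-\mathbf c),\qquad\sigma=\varepsilon_0\bar n^{-\gamma}.$$

For each $j$, we have $\|\psi_\alpha\|_{C^j}\le C_j(1+|\alpha|)^j2^{-|\alpha|}$. The series therefore converges almost surely in every $C^j$.

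**Lemma 4.** *We have $\mathbb E\|h\|_{\mathcal F}^2\le C\varepsilon_0^2$ and $\mathbb E\|I_h\|_{L^2}^2\le C\varepsilon_0^2(L/m_*)\,m_*^{-2b}$.*

*Proof.* By (12), $w(\Lambda\,\cdot)\le\bar n^\gamma w$. A change of variables gives

$$\|\psi_\alpha(\Lambda\cdot-\mathbf c)\|_{\mathcal F}^2\le\bar n^{2\gamma-1}\|w\widetilde{\psi_\alpha}\|_{L^2}^2,$$

and the right side is summable in $\alpha$. The coefficients $Z_{\mathbf c,\alpha}$ are orthonormal, so $\mathbb E\|h\|_{\mathcal F}^2\le C\sigma^2|\mathcal C|\bar n^{2\gamma-1}\le C\varepsilon_0^2$.

For fixed $\theta$, at most $CK$ cells contribute to $I_h(\theta)$. The $\mathbb P_\theta$-integral of $\psi_\alpha(\Lambda(\cdot,\theta)-\mathbf c)$ is at most $C2^{-|\alpha|}/K$ in absolute value. Hence $\mathbb EI_h(\theta)^2\le C\sigma^2/K=C\varepsilon_0^2Lm_*^{-2b-1}$. ∎

#### A.5.3 Hiding the signal

We now show that, at the sample points, a sign change in $g_\omega$ can be reproduced by a small shift of the coefficients of $h$. This is an interpolation problem in each cell, and it is badly conditioned when points are close. We may, however, interpolate in $x$ alone or in $\theta$ alone, and we use whichever is cheaper.

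For a polynomial $P=\sum_\alpha P_\alpha y^\alpha$, let $\|P\|_*=\sum_\alpha2^{|\alpha|}|P_\alpha|$. This norm is submultiplicative.

Put $\varsigma=0$ if $d+p\ge3$ and $\varsigma=n^{-3}$ if $d=p=1$. Let $\mathcal G$ be the event that the $n$ points $x_i^t$ are pairwise more than $\varsigma$ apart, and likewise the $T$ points $\theta_t$. In the first case $\Pr(\mathcal G)=1$. In the second, a union bound gives $\Pr(\mathcal G^c)\le2G/n$.

**Lemma 5.** *On $\mathcal G$ there are polynomials $P^j_{\mathbf c}$, depending only on the sample points, such that*

$$\sum_{\mathbf c\in\mathcal C}(\psi P^j_{\mathbf c})(\Lambda z_i^t-\mathbf c)=g_j(\theta_t)\quad\text{for all }i,t,j,\tag{13}$$

*and*

$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{j=1}^m\sum_{\mathbf c\in\mathcal C}\|P^j_{\mathbf c}\|_*^2\Big]\le C\bar n.$$

*Proof.* Fix $\mathbf c$. For an index $\iota=(t,i)$, write $\Lambda z_i^t-\mathbf c=(u_\iota,v_t)$. Let $A_{\mathbf c}$ be the set of indices for which this point lies in $(-1,1)^{d+p}$. If $A_{\mathbf c}$ is empty, set $P^j_{\mathbf c}=0$.

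*Construction.* Let $C_1=3\sqrt{d+p}$. For a nonempty index set $A$, let $A'$ be the set of batches that occur in $A$, and define

$$U_A=\sum_{\iota\in A}\prod_{\iota'\in A\setminus\{\iota\}}\frac{C_1}{|u_\iota-u_{\iota'}|},\qquad V_A=\sum_{t\in A'}\prod_{t'\in A'\setminus\{t\}}\frac{C_1}{|v_t-v_{t'}|}.$$

For distinct $y_1,y_0$ in $(-1,1)^d$ or in $(-1,1)^p$, consider the affine function

$$\phi_{y_1,y_0}(y)=\frac{\langle y-y_0,\,y_1-y_0\rangle}{|y_1-y_0|^2}.$$

It equals $1$ at $y_1$ and $0$ at $y_0$, and $\|\phi_{y_1,y_0}\|_*\le C_1/|y_1-y_0|$. With $A=A_{\mathbf c}$, both polynomials

$$\sum_{\iota=(t,i)\in A}g_j(\theta_t)\prod_{\iota'\in A\setminus\{\iota\}}\phi_{u_\iota,u_{\iota'}}(u)\qquad\text{and}\qquad\sum_{t\in A'}g_j(\theta_t)\prod_{t'\in A'\setminus\{t\}}\phi_{v_t,v_{t'}}(v)$$

take the value $g_j(\theta_t)$ at $(u_\iota,v_t)$ for every $\iota=(t,i)\in A$. Let $P^j_{\mathbf c}$ be the first if $U_A\le V_A$, and the second otherwise. Then (13) holds because the translates of $\psi$ sum to one.

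Since $\sum_j|g_j|\le1$, we have $\sum_j\|P^j_{\mathbf c}\|_*\le\min(U_A,V_A)$. Consequently,

$$\sum_j\|P_{\mathbf c}^j\|_*^2\le U_A^{\beta_1}V_A^{\beta_2},\qquad\beta_1=\frac{2d}{d+p},\quad\beta_2=\frac{2p}{d+p}.\tag{14}$$

*Expectation for a fixed index set.* If $d+p\ge3$, then $\beta_1<d$ and $\beta_2<p$. If $d=p=1$, then $\beta_1=\beta_2=1$. In both cases,

$$\int_{\varsigma<|u|\le2\sqrt d}|u|^{-\beta_1}\,\mathrm du\le C\Gamma,\qquad\int_{\varsigma<|v|\le2\sqrt p}|v|^{-\beta_2}\,\mathrm dv\le C\Gamma.\tag{15}$$

Fix a nonempty $A$ with $|A|=k$ and $|A'|=l$. By A2 and A3, the joint density of $(u_\iota)_{\iota\in A}$ and $(v_t)_{t\in A'}$ is at most $(G/K)^k(G/L)^l$. On $\mathcal G\cap\{A_{\mathbf c}=A\}$, the $u_\iota$ lie in $(-1,1)^d$ and the $v_t$ lie in $(-1,1)^p$. Each family is $\varsigma$-separated there, because $K,L\ge1$.

For nonnegative numbers $y_i$ and $0<\beta_1\le2$, we have $(\sum_{i\le k}y_i)^{\beta_1}\le k\sum_iy_i^{\beta_1}$. Apply this to $U_A$. In the term with index $\iota$, integrate first over each $u_{\iota'}$ with $\iota'\ne\iota$, using (15). The Lebesgue integral of $U_A^{\beta_1}$ over the separated configurations is then at most $k^22^d(C\Gamma)^{k-1}$. In the same way, that of $V_A^{\beta_2}$ is at most $l^22^p(C\Gamma)^{l-1}$. Thus, for a constant $C_2$,

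$$\mathbb E\big[\mathbf 1_{\mathcal G}\mathbf 1\{A_{\mathbf c}=A\}\,U_A^{\beta_1}V_A^{\beta_2}\big]\le\Big(\frac{C_2\Gamma}K\Big)^k\Big(\frac{C_2\Gamma}L\Big)^l.$$

*Summation.* A set $A$ is specified by choosing a subset of each batch. Summing over $A$ and using (14) gives

$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_j\|P^j_{\mathbf c}\|_*^2\Big]\le\Big[1+\frac{C_2\Gamma}L\Big(\Big(1+\frac{C_2\Gamma}K\Big)^N-1\Big)\Big]^T.$$

Now $N\Gamma/K=L/(T\Gamma)\le1$, so $(1+C_2\Gamma/K)^N-1\le e^{C_2}N\Gamma/K$. The right side is therefore at most

$$\exp\Big(C_2e^{C_2}\frac{NT\Gamma^2}{KL}\Big)=\exp\big(C_2e^{C_2}\big).$$

Summing over the at most $C\bar n$ cells completes the proof. ∎

**Proposition 4.** *Theorem 3(b) holds for the unit ball of $\mathcal F$ with the threshold $cm_*^{-b}$.*

*Proof.* Condition on sample points for which $\mathcal G$ holds. By (13), replacing $\omega$ by $\omega^j$ changes the observed values exactly as does the shift

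$$Z_{\mathbf c,\alpha}\mapsto Z_{\mathbf c,\alpha}-\frac{2\omega_j\tau}\sigma\,2^{|\alpha|}(P^j_{\mathbf c})_\alpha.$$

This shift involves finitely many coordinates, and its Euclidean length is at most $(2\tau/\sigma)(\sum_{\mathbf c}\|P^j_{\mathbf c}\|_*^2)^{1/2}$. By Pinsker's inequality, shifting a standard Gaussian vector changes its law in total variation by at most half the length of the shift.

The law of the sample points does not depend on $\omega$. Averaging over them and over $j$, Jensen's inequality and Lemma 5 give

$$\frac1m\sum_j\max_\omega\mathrm{TV}(\mathbf P_\omega,\mathbf P_{\omega^j})\le\frac{2G}n+\frac\tau\sigma\Big(\frac{C\bar n}m\Big)^{1/2}\le\frac{2G}n+\frac{C\varepsilon}{\varepsilon_0}.$$

The last step uses $m^{2b+1}\ge\bar n^{2\gamma+1}$.

We now fix the constants in order. First choose $\varepsilon_0$ so that Lemma 4 gives condition (i) of Lemma 3. Next choose $\varepsilon$ so that $C\varepsilon/\varepsilon_0\le1/8$. Finally choose $n_0\ge16G$, which gives (ii), and so large that Lemma 4 and (12) give (iii). Lemma 3 then yields the threshold $c_1\tau\ge cm_*^{-b}$. ∎

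### A.6 Proofs of the Theorems

*Proof of Theorem 3(a).* Propositions 1 and 2 give

$$\mathbb E\|\hat I_{\rm PCQ}-I\|_{L^2}^2\le C\|f\|_{\mathcal F}^2\big(\mathcal R^2+\mathcal R^{-1/b}\mathcal S^2/n\big).$$

Since $n\ge T$,

$$\frac{\mathcal S^2}n\le\max\Big\{T^{-2b-1},\frac{\ell(n)^{2\gamma}}{n^{2\gamma+1}}\Big\}=\mathcal R^{2+1/b}.$$

This proves the bound in mean square.

For the second bound, let $C$ be the constant in the first and put $\Delta=2C\|f\|_{\mathcal F}\mathcal R(N,\lfloor T/J\rfloor)$. By Markov's inequality, each of the $J$ independent estimates is within $\Delta$ of $I$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them are within $\Delta$ of $I$ with probability at least $1-e^{-J/8}\ge1-\delta$. On this event, the selected ball has radius at most $2\Delta$ and contains one of those estimates. Its centre is therefore within $3\Delta$ of $I$. ∎

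*Proof of Theorem 3(b).* For the unit ball of $\mathcal F$, use whichever of Propositions 3 and 4 has the larger threshold.

Now let $r=s_\Theta$ be an integer. The proof of Lemma 3 applies equally to $\|\cdot\|_\sharp$, so only the two norm bounds need checking. All derivatives of $g_\omega$ of order at most $s_\Theta$ are bounded by $C\varepsilon$, so $\|g_\omega\|_\sharp\le C\varepsilon$.

The field $h$ is used only when $\gamma<b$, which here means $a<b=b_0$ and hence $L=1$. The map $\Lambda$ then leaves $\theta$ unchanged. The first bound of Lemma 4 thus holds, with the same proof, for the norm of $H^{s_{\mathcal X}}\otimes H^{s_\Theta+p}$. Sobolev embedding in $\theta$ gives $\mathbb E\|h\|_\sharp^2\le C\varepsilon_0^2$. ∎

*Proof of Theorems 1 and 2.* Take $r=s_\Theta$, so that $\gamma=\min(a,b)$. Under the hypotheses of Theorem 1, $\gamma>1/2$. We may therefore take $\kappa=1$, and $k_{\mathcal X}k_\Theta$ satisfies B4. If $a\le b$, then $\gamma=a$ and the rates in Theorem 3 are those of Section 4. If $a>b$, then $\mathcal S$, $\mathcal R$ and the maximum in the lower bound all equal $T^{-b}$, whether they are written with $a$ or with $\gamma$. ∎

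*Proof of (6).* The argument applies to every $r$. We have $\gamma\ge ab/(a+b)$, with strict inequality when $b_0=a$. Hence

$$\Big(\frac{\ell(n)}n\Big)^\gamma\le C(N^{-a})^{\frac b{a+b}}(T^{-b})^{\frac a{a+b}}\le C\max\{N^{-a},T^{-b}\}.$$

It follows that $\mathcal R\le C\max\{T^{-b},(N^{-2a-1}T^{-1})^{b/(2b+1)}\}$. The last term is the geometric mean of $N^{-a-1/2}$ and $T^{-b}$ with weights $2b/(2b+1)$ and $1/(2b+1)$, so it is at most their maximum. ∎

## B Practical Considerations

**The grid.** The calculation in (10) shows that $w^{-2\kappa'}$ is integrable for every $\kappa'>1/(2\gamma)$. Also, $w\ge c\langle(\xi,\zeta)\rangle^{\min(s_{\mathcal X},s_\Theta)}$. Hence $\langle(\xi,\zeta)\rangle^{2\beta}w^{-2\kappa}$ is integrable for some $\beta\in(0,1)$. By Fourier inversion, the unit ball of $\mathcal F^\kappa$ is uniformly bounded and uniformly $\beta$-Hölder. The same is true of $H^{\kappa s_\Theta}(\Theta)$ for small $\beta$.

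Partition the domain into sets of positive volume and diameter at most $c\lambda^{1/\beta}$. Taking one point from each set, weighted by the volume of that set, gives (2). The grid size and the arithmetic cost of PCQ are thus polynomial in $n$. This cost can exceed that of CBQ; our optimality statements concern the number of evaluations of $f$.

**Kernel means.** With the product kernel, (3) and (4) express $\hat f$ as a finite linear combination of functions $k_{\mathcal X}(x',\cdot)k_\Theta(\theta',\cdot)$. The integral in (1) is the same combination of the numbers $\mu_{\theta_t}(x')k_\Theta(\theta',\theta_t)$. PCQ therefore needs only the embeddings that CBQ already uses, and it never evaluates $q$ or $p_\theta$.
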